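# Limits of convolution theorems for random spatially local interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sum of Haar-rotated local interactions, the spectrum at large local dimension is fixed by the spectra of the terms and their dependency graph. Morampudi and Laumann asked whether it can be obtained from a convolution theorem, possibly a ternary one. We prove two lower bounds. First, for every $r$ there are dependency graphs on which no $r$ proper partial sums have spectra that determine the spectrum of the whole, even for semicircular terms. Second, computing the moments of the sum exactly from the spectra of its terms is #P-hard already for an open chain of five terms. Conversely, we give a polynomial-time convolution theorem for every fixed dependency graph whose complement has at least two chords in each cycle of length five or more. Assuming FP ≠ #P, this decides which graphs admit an efficient convolution theorem in two settings: interactions on intervals of an open chain, and two-body interactions on a connected graph of at least six qudits. Some other graphs, the smallest being the ring of five terms, remain open.

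## I. Introduction

Suppose we know the spectrum of every term in a random local Hamiltonian. How hard is it to add the terms up? Spectra of terms on disjoint qudits combine by classical convolution. Spectra of terms sharing a large qudit combine by free convolution. An extended system mixes the two, and one might hope for a further operation that covers every mixture. In this paper we show where that hope fails.

We work with the model of Morampudi and Laumann [1],

$$H=\sum_{i=1}^M O^i . \tag{1}$$

Each $O^i$ has a prescribed spectrum and is rotated by an independent Haar unitary on the qudits it touches. The qudit dimension tends to infinity, and $\tau$ denotes the limiting normalized trace. A *spectrum* always means a spectral distribution with respect to $\tau$.

The dependency graph $\mathcal{DG}$ joins terms that share a qudit. Any graph can occur, as one sees by placing a qudit on each edge and each vertex. We mostly use its complement, the *commutation graph* $\Gamma$. We write $H_S=\sum_{i\in S}O^i$ for a partial sum, and call it *proper* if $S$ omits at least one term.

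Classical and free convolution suffice when $\mathcal{DG}$ has no induced path on four vertices. The fifth open question of [1] asks for a convolution theorem for general graphs, and suggests that a ternary operation might exist. There is a reason to expect one. For sums of projectors in the satisfiable regime, the weight at zero energy is the independence polynomial [1,5,6]. Its deletion recursion involves just three partial sums: one term, all the other terms, and the terms disjoint from the first.

In Sec. III we show that no rule of this kind holds for spectra. For almost all graphs with $M$ vertices, the spectrum of $H$ is not a function of the spectra of any $\frac12\log_2\log_2M-1$ proper partial sums. This bound is unconditional and assumes nothing about the function.

A convolution theorem could also pass through transforms, subordination functions or other auxiliary objects. To cover this possibility we use a property shared by the familiar convolutions: they deliver $n$ moments in time polynomial in $n$. For a fixed graph $\Gamma$, consider the following problem.

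> $\mathrm{Conv}(\Gamma)$: given $n$ in unary and, for each $O^i$, finitely many rational eigenvalues with positive rational weights summing to one, compute $\tau(H^n)$ exactly.

Any fixed composition of polynomial-time operations, of any arity, would solve it in polynomial time. In Sec. IV we prove that it is #P-hard for the open chain of five terms, and for one graph with six terms. It is therefore hard on every connected dependency graph of diameter at least four.

In Sec. V we construct a convolution theorem for all $\Gamma$ in which every cycle of length at least five has at least two chords. This includes the chain of four terms. In Sec. VI we show that the algorithm and the hardness result meet for one-dimensional open systems and for connected two-body systems with at least six qudits.

Earlier work bears on these questions from several directions. The terms of Eq. (1) become heap free [1,4], a notion also called $\Lambda$-freeness or $\varepsilon$-independence [2,3]. For sums of such variables there are central limit theorems [7], norm estimates [8] and solutions of small examples [9]. Fixed-point equations are known for the different family of convolutions indexed by trees [10]. Closest to our question, Charlesworth and Jekel [6] classify the atoms of graph product algebras and note that no tractable method is available for general graph convolutions. We know of no earlier lower bound for this convolution.

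Several of our tools are borrowed. Section III combines the parity gadget of Cai, Fürer and Immerman [11] with the pigeonhole property of the random graph [12]. Section IV uses interpolation in the manner of Valiant [13]. That walks on a product of two free groups can encode computation is familiar from, for example, Garrabrant and Pak [14]. That fact alone does not make convolution hard, since two commuting free sums are trivially convolved. Section V builds on amalgamated decompositions of graph products [15] and operator-valued subordination [16]. It uses a resolvent identity of Haagerup and Lehner [17] and a variant of a graph decomposition of Hoàng and Khouzam [18].

## II. Dependency partitions and regions

Place letters $f_1,\dots,f_n$ around a circle. Each is a function of one $O^i$, and we call $i$ its *color*. A *dependency partition* groups the letters into monochromatic blocks, where two blocks may cross only if their colors are adjacent in $\Gamma$. In particular, blocks of equal color do not cross. We use the expansion in free cumulants [1; 3, Theorem 5.2],

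$$\tau(f_1\cdots f_n)=\sum_{\pi}\kappa_\pi,\qquad \kappa_\pi=\prod_{B\in\pi}\kappa_{|B|}(f_j:j\in B), \tag{2}$$

where $\pi$ runs over dependency partitions. A centered semicircular term has only blocks of size two. These are *chords*, each weighted by the variance.

Equation (2) is polynomial in the weights of the eigenvalues. It therefore extends, along with the algebraic identities it implies, to *signed spectra*, whose weights sum to one but may be negative.

It is useful to sum over some colors explicitly. Let $U$ be a clique of $\Gamma$, let $G$ be a function of the commuting terms $O^u$ with $u\in U$, and let $V=H-H_U$. In $\tau((GV)^n)$, call the factors $V$ *legs* and the factors $G$ *gaps*.

Fix a coloring of the legs and a dependency partition $\pi$ of them. A block *separates* two gaps if it has legs on both of the arcs between them. For $u\in U$, a *$u$-region* is a class of gaps not separated by any block whose color is dependent on $u$. Then

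$$\tau((GV)^n)=\sum_\pi\kappa_\pi\sum_{\text{labels}}\ \prod_{\text{regions}}(\text{weight of label})\prod_{\text{gaps}}G(\text{labels}). \tag{3}$$

The first sum includes the coloring. In the second, each $u$-region is labeled by an eigenvalue of $O^u$.

To prove this, expand each $G$ into products of functions of single terms and apply Eq. (2). A block of color $u$ is compatible with $\pi$ exactly when it lies inside one $u$-region. Distinct $u$-regions do not cross: a block separating neither of two interlaced pairs of gaps lies between two consecutive ones, and so separates none of the four. The blocks can thus be chosen independently in each region. Their cumulants sum to the moment appearing in Eq. (3).

## III. No convolution of bounded arity

A *pattern* on a set of vertices specifies which of them a further vertex should commute with. We call $\Gamma$ *$k$-saturated* if every pattern on at most $k$ vertices is realized by a vertex outside that set.

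A uniformly random graph fails to be $k$-saturated with probability at most $(2M)^k(1-2^{-k})^{M-k}$. This tends to zero when $k\le\frac12\log_2M$. The following statement therefore applies to almost all graphs when $r\le\frac12\log_2\log_2M-1$.

**Theorem 1.** *Let $r\geq1$, let $\Gamma$ be $2^{2r+1}$-saturated, and let $S_1,\dots,S_r$ be proper subsets of its vertices. There are two assignments of centered semicircular spectra to the terms, with variance zero allowed, under which each $H_{S_j}$ has the same spectrum but $H$ does not.*

The idea is to hide a parity which becomes invisible on passing to any $S_j$.

### A. A reservoir of indistinguishable terms

Sort the vertices into $2^r$ classes according to which of the $S_j$ contain them. Put $s=2^r+2r$, so that $2^rs\le2^{2r+1}$.

We claim there are a set $F$ of at most $(2^r-1)s$ vertices, a pattern on $F$, and a class $\mathcal C$ with the following property. Every extension of the pattern to at most $s$ further vertices is realized by a vertex of $\mathcal C$.

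Start with $F$ empty and try the first class. If some extension is not realized in it, absorb that extension into $F$ and try the next class. If every class failed, we would reach a pattern on at most $2^rs$ vertices realized in no class. This contradicts saturation and proves the claim.

### B. Hiding a parity

For each $j$ choose a vertex outside $S_j$, taking it outside $F$ whenever possible. Let $W$ be the set of chosen vertices in $F$, and $D$ the set of the others. Then $1\le|W|+|D|\le r$.

For each $v\in W$, use saturation to choose two new vertices $u_v^0,u_v^1$ outside $F\cup D$. We require that $u_v^1$ commute with $v$. Apart from this, the new vertices are to be dependent on $W$, on $D$ and on each other.

Next choose vertices $x_g\in\mathcal C$, one at a time, for all $g\in\{0,1\}^{W\cup D}$, such that

- $x_g$ has the fixed pattern on $F$;
- $x_g$ commutes with $d\in D$ exactly when $g_d=1$;
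- $x_g$ commutes with $u_v^\epsilon$ exactly when $\epsilon=g_v$;
- the $x_g$ are dependent on each other.

Each choice extends the pattern to at most $s$ vertices, so it is possible.

Give each vertex of $W\cup D$ its own variance, and each pair $u_v^0,u_v^1$ a common variance. In the *even* assignment, the $x_g$ with $|g|$ even share one more variance. In the *odd* assignment, that variance goes to the $x_g$ with $|g|$ odd. All remaining terms vanish.

No $H_{S_j}$ distinguishes the two assignments. Suppose first that the vertex chosen for $j$ is $d\in D$. Once $d$ is deleted, flipping $g_d$ is a symmetry of the graph on the selected vertices, and it exchanges even and odd. It respects $S_j$ because all $x_g$ belong to one class.

Suppose instead that the chosen vertex is $v\in W$. Then $S_j$ contains everything outside $F$. Once $v$ is deleted, flipping $g_v$ while swapping $u_v^0$ and $u_v^1$ is a symmetry with the same properties. In either case Eq. (2) gives equal moments for $H_{S_j}$.

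### C. The full spectrum sees the parity

There are $K=1+|D|+2|W|$ variance parameters. Consider the coefficient of their product in the even value of $\tau(H^{2K})$ minus the odd value. It counts diagrams with one chord $x$, one chord for each $d\in D$, and chords $v$ and $u_v$ for each $v\in W$.

Fix the positions of these chords. Sum over the color $x_g$ of $x$, with sign $(-1)^{|g|}$, and over the colors $u_v^{\epsilon_v}$. The constraints that depend on these choices factorize:

- For $d\in D$, the sum over $g_d$ is $-1$ if $x$ crosses $d$, and zero otherwise.
- For $v\in W$, the sum over $g_v$ vanishes unless $x$ crosses $u_v$. Such a crossing forces $\epsilon_v=g_v$. The sum is then $-1$ if $u_v$ crosses $v$, and zero otherwise.

Every surviving diagram thus has sign $(-1)^{|W|+|D|}$. At least one survives. Draw the chords $d$ and $u_v$ parallel to each other and across $x$, and draw each $v$ as a short chord around one end of $u_v$.

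The difference of the moments is a nonzero polynomial, so it is nonzero for some positive variances. QED.

## IV. Hardness on a chain of five terms

Two commutation graphs will be hard. Both contain a square with edges $ab,\ bx,\ xy,\ ya$.

- The *house* has one more vertex $c$, with edges $ac,\ cb$. Its dependency graph is the open chain $a-x-c-y-b$.
- The *domino* has two more vertices $c,e$, with edges $ac,\ ce,\ eb$.

**Theorem 2.** *If $\Gamma$ contains an induced house or domino, then $\mathrm{Conv}(\Gamma)$ is #P-hard under polynomial-time Turing reductions.*

Setting the other terms to zero, we may assume that $\Gamma$ is the house or the domino. We assume access to an oracle for $\mathrm{Conv}(\Gamma)$. The square alone describes two noninteracting systems, $O^a+O^x$ and $O^b+O^y$. We will use the extra terms to mediate an arbitrary interaction between the eigenvalues of $O^a$ and $O^b$.

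### A. What the moments give access to

First, the oracle may be applied to signed spectra, or to arbitrary rational lists of cumulants. Any first $k$ moments are realized by signed weights on $\{0,\dots,k\}$. Along the line from uniform weights to these weights, $\tau(H^k)$ is a polynomial of degree at most $k$. We interpolate it from $k+1$ points near the uniform end, where all weights are positive. Interpolation likewise extracts coefficients in any fixed number of parameters on which the cumulants depend with polynomially bounded degree.

Second, let $U$ be a clique whose terms have finite signed spectra, and suppose $H_U$ has no zero eigenvalue. Then we can compute Eq. (3) for $G=-H_U^{-1}$. Expanding the trace of a logarithm gives

$$\tau\big(((z-H_U)^{-1}V)^n\big)=n\sum_{k\ge n}\frac{z^{-k}}{k}\,[\theta^n]\,\tau\big((H_U+\theta V)^k\big). \tag{4}$$

Let $q(z)=\prod_E(z-E)$, where $E$ runs over the polynomially many eigenvalues of $H_U$. The left side times $q(z)^n$ is a polynomial. It is therefore determined by the terms with $k\le n\deg q$, and we can evaluate at $z=0$.

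### B. A hard sum over chord diagrams

A *pairing* consists of $d$ chords on $2d$ labeled points of a circle. Each chord is colored $x$ or $y$, and chords of equal color do not cross. The points cut the circle into $2d$ *arcs*.

The $x$-chords alone cut the disk into *$x$-faces*, and the $y$-chords alone cut it into *$y$-faces*. There are $d+2$ faces in total. The *network* of the pairing is the bipartite multigraph whose vertices are the faces, with each arc joining its $x$-face to its $y$-face. It is connected, since consecutive arcs share a face.

Given rational weights $w(\alpha),w'(\beta)$ and a rational matrix $\phi(\alpha,\beta)$, define

$$Z(\pi)=\sum_{\text{labels}}\ \prod_{x\text{-faces}}w(\alpha)\prod_{y\text{-faces}}w'(\beta)\prod_{\text{arcs}}\phi(\alpha,\beta). \tag{5}$$

Call a pairing *good* if its network is simple and has minimum degree at least two. Let $\mathcal P_d$ be any set of pairings that contains the good ones and does not depend on $w,w',\phi$. We show that computing $\sum_{\pi\in\mathcal P_d}Z(\pi)$, with $d$ in unary, is #P-hard.

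*Selecting one network.* Let $X$ be the network of a good pairing, with degrees at most four. Put on each edge $\ell$ a variable $\sigma_\ell$ with at most four values. Put on each vertex $v$ a function $f_v$ of the incident variables. Our target is

$$Z_X=\sum_\sigma\prod_vf_v(\sigma).$$

Solve a Vandermonde system for numbers $\gamma(0),\dots,\gamma(2d)$ with $\sum_t\gamma(t)t^k=\delta_{k,1}$ for $0\le k\le2d$. A label $\alpha$ consists of an $x$-face $v$ of $X$ and, for each edge $\ell$ at $v$, a value $\sigma_\ell$ and an integer $t_\ell\in\{0,\dots,2d\}$. Its weight is

$$w(\alpha)=f_v(\sigma)\prod_\ell\gamma(t_\ell).$$

Define labels $\beta=(v',\sigma',t')$ and their weights in the same way from the $y$-faces of $X$. There are polynomially many labels. Set $\phi(\alpha,\beta)=t_\ell t'_\ell$ if an edge $\ell$ joins $v$ to $v'$ and $\sigma_\ell=\sigma'_\ell$. Otherwise set $\phi=0$.

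A nonzero term of Eq. (5) maps the network of $\pi$ homomorphically to $X$. After summing over the $t$'s, it survives only if, at each face, every edge at the image vertex is used exactly once. The map is then a covering. Since $X$ is connected and both graphs have $2d$ edges, it is an isomorphism. In particular, only good pairings contribute, and

$$\sum_{\pi\in\mathcal P_d}Z(\pi)=C_XZ_X. \tag{6}$$

Here $C_X\ge1$ counts pairings together with a side-preserving isomorphism to $X$. One further evaluation, with one-valued variables and $f_v=1$, gives $C_X$.

*A network that carries a grid.* Let $h\ge4$ be even, and put $L=h^2+1$ and $d=2L$. Number the arcs modulo $4L$. Color the points alternately, so that the arcs $A_i=\{2i,2i+1\}$ meet at a $y$-point and the arcs $B_i=\{2i-1,2i\}$ meet at an $x$-point. The index $i$ is taken modulo $2L$.

Draw two families of parallel chords, so that the $x$-faces are $A_i\cup A_{-i}$ and the $y$-faces are $B_i\cup B_{h-i}$. Every face has degree two or four.

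To see that the network is simple, identify the arc in $A_i\cap B_j$ with $(i,j)$, where $j-i\in\{0,1\}$. Another arc with the same faces would be $(i,h-j)$, $(-i,j)$ or $(-i,h-j)$. The first two preserve one coordinate and the parity of $j-i$, so they can only be the original arc. The third has difference $h$ or $h-1$ and is not an arc. The pairing is therefore good.

Identify the sites $i=1,\dots,h^2$ of an $h\times h$ grid with the distinct faces $A_i\cup A_{-i}$. Route the bond $(i,i+1)$ along arcs $2i+1$ and $2i+2$. Route the bond $(i,i+h)$ along arcs $-2i$ and $2(i+h)$. Each route passes through one $y$-face, and each arc carries at most two routes.

Give an arc one bit per route, and let each $y$-face copy the bits along the routes through it. The sites may now impose arbitrary rules on their incident bits, including gates, fan-out and wire crossings. Any Boolean formula can be laid out on a grid of polynomial size, with unused bonds fixed to zero. Then $Z_X$ counts its satisfying assignments, which proves the hardness.

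It remains to obtain the left side of Eq. (6) from the oracle. Number the labels so that $\alpha,\beta\in\{1,\dots,m\}$. By adding labels on which $\phi$ vanishes, we may assume that $w$ and $w'$ each sum to one.

### C. The house

Let $O^x,O^y$ be standard semicirculars. Give $O^a$ eigenvalues $\alpha$ with weights $w(\alpha)$, and $O^b$ eigenvalues $m\beta$ with weights $w'(\beta)$. Give $O^c$ eigenvalues $\eta=0,\dots,2dm^2$, with weights $\rho(\eta)$ that sum to one and satisfy

$$\sum_\eta\frac{\rho(\eta)}{(-\alpha-m\beta-\eta)^k}=\phi(\alpha,\beta)^k\qquad\text{for all }\alpha,\beta\text{ and }1\le k\le2d. \tag{7}$$

This linear system is invertible. The numbers $\alpha+m\beta$ are distinct, so by partial fractions the functions $1$ and $(\alpha+m\beta+\eta)^{-k}$ form a basis of the space

$$\Big\{P(\eta)\Big/\prod_{\alpha,\beta}(\alpha+m\beta+\eta)^{2d}\ :\ \deg P\le2dm^2\Big\}.$$

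No nonzero element of this space vanishes at all the chosen points.

Apply Eq. (3) with $U=\{a,b,c\}$ and $n=2d$. The partitions are pairings. The $a$-regions are the $x$-faces, and the $b$-regions are the $y$-faces. Each $c$-region lies within one face of each kind, and by Eq. (7) it contributes a factor $\phi$ per arc. Hence $\tau((GV)^{2d})$ is the sum of $Z(\pi)$ over all pairings. This proves Theorem 2 for the house.

### D. The domino

Here no extra term commutes with both $a$ and $b$, so we build $\phi$ from powers of $O^a$ and $O^b$. Interpolate

$$\phi(\alpha,\beta)=\sum_{k,l=1}^m\phi_{kl}\,\alpha^k\beta^l,$$

and put $n_0=2d(2m+1)$. A Vandermonde system on $\{1,\dots,n_0+1\}^2$ gives points $(\xi_j,\zeta_j)$ and nonzero rationals $\rho_j$, for $j=1,\dots,J$, such that for $0\le k,l\le n_0$,

$$\sum_j\rho_j\xi_j^{k+1}\zeta_j^{l+1}=\begin{cases}\phi_{kl}\big/\binom{k+l}{k},&1\le k,l\le m,\\[2pt]0,&\text{otherwise.}\end{cases} \tag{8}$$

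Choose the spectra as follows, with parameters $\theta,p,s,\epsilon$.

- $O^x$ and $O^y$ are semicircular with variance $\theta$.
- $O^a$ and $O^b$ have free cumulants $\kappa_k=p\sum_\alpha w(\alpha)\alpha^k$ and $\kappa_k=p\sum_\beta w'(\beta)\beta^k$.
- $O^c$ has eigenvalues $j-\epsilon\rho_j$ with weights $s\rho_j\zeta_j$.
- $O^e$ has eigenvalues $-j$ with weights $s\rho_j\xi_j$.

Both $O^c$ and $O^e$ put their remaining weight at $J+1$.

Take $U=\{c,e\}$. As $\epsilon\to0$, the gap factor $\epsilon G$ tends to $1/\rho_j$ if both labels have index $j\le J$, and to zero otherwise. The limit of $\epsilon^n\tau((GV)^n)$ is computable with the oracle. At integer values of $\theta,p,s$ of polynomial size, it has a known denominator of polynomial length. By Eq. (3) the error is at most $\epsilon\,2^{\mathrm{poly}}$, so we take $\epsilon$ exponentially small and round. We can therefore compute

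$$\sum_{n=2d}^{n_0}\frac{2d}{n}\,[\theta^d\,s^{n+2d}\,p^{d+2}]\ \lim_{\epsilon\to0}\epsilon^n\tau((GV)^n). \tag{9}$$

We interpret the three coefficients in turn.

*The power of $\theta$.* There are $2d$ legs of colors $x,y$. They form a pairing whose arcs are filled with legs of colors $a,b$. The factor $2d/n$ converts diagrams with $n$ labeled positions into filled pairings with $2d$ labeled points.

*The power of $s$.* Form a bipartite graph whose vertices are the $c$-regions and $e$-regions, and whose edges are the $n$ gaps. We have selected diagrams with $n+2d$ vertices.

The gaps on either side of an $a$-leg share a $c$-region. Those on either side of a $b$-leg share an $e$-region. The gaps of each arc are therefore connected, and there are at most $2d$ components. Since vertices outnumber edges by $2d$, each arc is a separate component and is a tree.

An arc with $k$ legs of color $a$ and $l$ of color $b$ has $k+l+1$ gaps. It meets at most $k+1$ $e$-regions and at most $l+1$ $c$-regions. Since it is a tree, both bounds are attained. All these regions carry the same index $j$, so the arc contributes exactly Eq. (8). In particular, every arc contains both colors.

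*The power of $p$.* An $a$-block stays within one $x$-face, and a $b$-block stays within one $y$-face. There are $d+2$ blocks for $d+2$ faces. Thus all $a$-legs in an $x$-face form one block, and likewise for $b$. This prescription always gives a dependency partition.

We must still check that the tree condition does not depend on how the arcs are filled. For $e$-regions, it says that after the $b$-legs are erased, every two gaps are separated by a block of color $x$, $y$ or $a$.

A gap between consecutive $a$-legs is separated from all others by their common block. The remaining gaps are the first and last of each arc. Since every arc has an $a$-leg, whether these are separated depends only on the pairing. They are separated if the pairing is good: distinct arcs are separated by a chord, and the two ends of an arc are separated by the $a$-block of its face, which has another arc. The same argument applies to $c$-regions.

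The tree condition thus defines a set $\mathcal P_d$ containing the good pairings. Summing over the $\binom{k+l}{k}$ orders of the legs in an arc, and then over $k$ and $l$, gives $\phi(\alpha,\beta)$. Equation (9) equals $\sum_{\pi\in\mathcal P_d}Z(\pi)$, which completes the proof of Theorem 2. QED.

## V. A convolution theorem

A *hole* is an induced cycle of length at least five. A graph is *HHD-free* if it has no induced house, hole or domino. Equivalently, every cycle of length at least five has at least two chords. Indeed, such a cycle with exactly one chord splits into two induced cycles, and if neither is a hole it is a house or a domino.

**Theorem 3.** *For every fixed HHD-free $\Gamma$, the problem $\mathrm{Conv}(\Gamma)$ is solvable in polynomial time.*

The algorithm uses two rules: gluing along a clique, and contracting a set of terms to one. To iterate them we enlarge the problem.

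Give each vertex a finite set of labels, with nonzero signed weights summing to one. Call a clique *admissible* if none of its edges lies in an induced square of $\Gamma$. Let

$$K=\sum_Q\phi_Q,$$

where $Q$ runs over admissible cliques and $\phi_Q$ is a function of the labels in $Q$ with values in $t\,\mathbb Q[t]$. We compute $\tau((1-K)^{-1})$ modulo $t^{n+1}$, by induction on the number of vertices. The theorem is the case $K=tH$. If $\Gamma$ is complete, we simply sum over all tuples of labels.

### A. Cutting the graph

Otherwise, let $T$ be an inclusion-minimal set, possibly empty, whose removal disconnects $\Gamma$. By minimality, each vertex of $T$ has a neighbor in every component of $\Gamma-T$.

*If $T$ is a clique, it is admissible.* Suppose an edge $uv$ of $T$ lies in an induced square. The other two corners lie outside $T$, in one component. Take a shortest path from $u$ to $v$ with nonempty interior in another component. With the square, it forms a cycle of length at least five whose only chord is $uv$. This is impossible.

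*If $T$ is not a clique, it contains a module.* By this we mean a proper set $S$ of at least two vertices, connected in $\mathcal{DG}$, all having the same neighbors outside $S$.

Let $u,v\in T$ be nonadjacent. Suppose a component of $\Gamma-T$ has a vertex adjacent to $u$ but not to $v$. Within that component, take a shortest path $y_0,\dots,y_k$ from the set of such vertices to a neighbor of $v$. Then $k\ge1$, and the interior of the path is adjacent to neither $u$ nor $v$. Close it with an induced path from $v$ to $u$ through another component. The resulting cycle has length at least five, and its only possible chord is $uy_k$. This is impossible.

Thus $u$ and $v$ have the same neighbors outside $T$. Any nontrivial component of $\mathcal{DG}$ restricted to $T$ is therefore a module.

We also need the algebraic meaning of a cut. The algebra $\mathcal A_T$ generated by the colors in any set $T$ is the direct sum of the spaces of centered heaps in those colors [2,15]. A centered heap is a product of trace-zero letters, taken up to commutation, in which any two letters of equal color have a letter of another, dependent color between them. Let $E_T$ be the projection that kills centered heaps containing a color outside $T$.

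Suppose $I_1\cap I_2=T$ and $\Gamma$ has no edge between $I_1\setminus T$ and $I_2\setminus T$. Then $\mathcal A_{I_1}$ and $\mathcal A_{I_2}$ are *free over* $\mathcal A_T$: the map $E_T$ annihilates alternating products of elements of its kernel.

This standard fact holds for signed weights too. The kernel is spanned by products $uf$, where $f\in\mathcal A_T$ and $u$ is a nonempty centered heap in which no $T$-letter can be moved to the right end. It is thus closed under right multiplication by $\mathcal A_T$, and by symmetry under left multiplication. Absorbing each $f$ into the next factor turns an alternating product into a sum of centered heaps, each containing a color outside $T$.

### B. Gluing along a clique

Suppose $T$ is a clique. Let $I_1$ be $T$ together with one component of $\Gamma-T$, and $I_2$ be $T$ together with the others. Every clique lies in $I_1$ or $I_2$, so we can split $K=K_1+K_2$ accordingly.

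Define self-energies $\Sigma_1,\Sigma_2\in t\,\mathcal A_T[[t]]$ by

$$E_T\frac1{1-K_1-\Sigma_2}=E_T\frac1{1-K_2-\Sigma_1}=\frac1{1-\Sigma_1-\Sigma_2}\equiv g. \tag{10}$$

These equations are solved by iterating

$$\Sigma_1\leftarrow1-\Sigma_2-\big[E_T(1-K_1-\Sigma_2)^{-1}\big]^{-1}$$

and the same rule with $1$ and $2$ exchanged. Every term in the expansion of the right side contains $K_1=O(t)$. Each round therefore fixes one more order in $t$.

The gluing rule is

$$E_T(1-K)^{-1}=g. \tag{11}$$

To prove it, write the first two resolvents in Eq. (10) as $R_i=(1+Y_i)g$, so that $E_TY_i=0$. From $1-K=R_1^{-1}+R_2^{-1}-g^{-1}$ we obtain

$$(1-K)^{-1}=(1+Y_2)(1-Y_1Y_2)^{-1}(1+Y_1)\,g.$$

Apart from $g$ itself, every term is an alternating product of the $Y_i$ times $g$. Freeness over $\mathcal A_T$ gives Eq. (11).

The iteration needs $E_T(1-K')^{-1}$ for $K'=K_1+\Sigma_2$ and its counterpart. Since $T$ is admissible, $K'$ is an allowed input on a smaller graph. The value at a labeling $\beta$ of $T$ is

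$$\tau\big((1-K')^{-1}1_\beta\big)\big/\tau(1_\beta),$$

where $1_\beta$ is the indicator of $\beta$. Rescaling an input and interpolating gives the traces of its powers. The term linear in $\eta$ of $\tau((K'+\eta t1_\beta)^{k+1})$ is $(k+1)\,t\,\tau(K'^k1_\beta)$. Polynomially many recursive calls, at one higher order in $t$, therefore suffice.

### C. Contracting a module

Suppose instead that $S$ is a module. Let $\Lambda$ be its set of outside neighbors. Let $\Lambda_0$ be the clique of vertices in $\Lambda$ that are adjacent to all other vertices of $\Lambda$.

Every admissible clique meeting $S$ lies in $S\cup\Lambda_0$. Otherwise it contains some $a\in S$ and $b\in\Lambda\setminus\Lambda_0$. Then $a$ has a non-neighbor $x\in S$, and $b$ has a non-neighbor $y\in\Lambda$. The edge $ab$ would lie in the induced square $abxy$.

Let $K_S$ collect the terms whose cliques meet $S$. It commutes with $\mathcal A_\Lambda$, so for $f_j\in\mathcal A_\Lambda$,

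$$E_\Lambda(K_Sf_1K_S\cdots f_{k-1}K_S)=m_k\,f_1\cdots f_{k-1},\qquad m_k(\beta)=\tau\big(K_S(\beta)^k\big). \tag{12}$$

Here $\beta$ is a labeling of $\Lambda_0$. We compute $m_1,\dots,m_n$ recursively on the smaller graph induced by $S$.

The algebra $\mathcal A_{S\cup\Lambda}$ is free over $\mathcal A_\Lambda$ from the algebra of all colors outside $S$. Mixed moments of free elements are determined by their individual $\mathcal A_\Lambda$-valued moments. We may therefore replace $S$ by one vertex $s$, and $K_S$ by any function $\psi$ on $\{s\}\cup\Lambda_0$ with the same $m_k(\beta)$.

Such a function is explicit. Label $s$ by pairs $(\sigma,\sigma')\in\{0,\dots,n^2\}^2$. Choose signed weights with $\tau(\sigma^i\sigma'^j)=i!\,\delta_{ij}$ for $i,j\le n^2$, and discard labels of weight zero. Let $c_k(\beta)$ be the classical cumulants of the moments $m_k(\beta)$. Each $c_k$ is divisible by $t^k$. Put

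$$\psi=t\sigma+\sum_{k=1}^n\frac{c_k(\beta)}{k!\,t^{k-1}}\,\sigma'^{\,k-1}. \tag{13}$$

Averaging against $e^{ut\sigma}$ substitutes $ut$ for $\sigma'$. The average of $e^{u\psi}$ is therefore $\exp\sum_kc_ku^k/k!$ through order $u^n$, as required.

The contracted graph is isomorphic to a proper induced subgraph of $\Gamma$, so it is HHD-free. It remains to check that $\{s\}\cup\Lambda_0$ is admissible. An induced square through an edge $sb$ would give $b$ a non-neighbor in $\Lambda$. An induced square through an edge of $\Lambda_0$ has its other two corners outside $\Lambda\cup\{s\}$, and would form a house with $s$. Neither is possible, so the induction applies.

### D. Running time

Each step makes polynomially many calls of polynomial size on smaller graphs, and the depth of the recursion is at most $M$. The number of arithmetic operations is thus polynomial for fixed $\Gamma$.

The only divisions are by weights and by integers of polynomial size, all known in advance. Choose a prime dividing none of their numerators or denominators, nor any input denominator, and compute modulo a large power of it. By Eq. (2) the answer is a rational number of polynomial length, so it can be recovered from a residue of polynomial length. This proves Theorem 3. QED.

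## VI. One-dimensional and two-body Hamiltonians

Theorems 2 and 3 leave out only graphs that contain a hole but neither a house nor a domino. Such graphs do not occur in two of the main physical settings.

**Corollary.**

*(a) Suppose each term acts on an interval of an open chain of qudits. Then $\mathrm{Conv}(\Gamma)$ is #P-hard if $\mathcal{DG}$ has an induced path on five vertices. Otherwise it is solvable in polynomial time.*

*(b) Suppose the terms are the bonds of a connected simple graph on at least six qudits. Then $\mathrm{Conv}(\Gamma)$ is #P-hard if some five bonds form a path, or some six bonds form a square with two disjoint pendant bonds at opposite corners. Otherwise it is solvable in polynomial time.*

In (a), $\mathcal{DG}$ is an interval graph, so it has no induced cycle of length four or more. The complement of a domino, or of a hole of length at least six, contains an induced square. The hole of length five is its own complement. Only the house can therefore occur in $\Gamma$, and its complement is the path on five vertices.

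In (b), the two configurations have the house and the domino as their commutation graphs. Whitney's theorem [19] states that a connected graph is determined by its line graph, except that the triangle and the three-edge star share one. So a house or domino arises in no other way. We show that a hole forces one of them.

A hole of length at least seven is impossible. Take six consecutive bonds $e_1,\dots,e_6$ along it. Each of $e_4,e_5,e_6$ meets both of the disjoint bonds $e_1,e_2$, and so lies within their four qudits. Both $e_4$ and $e_6$ are disjoint from $e_5$, which forces $e_4=e_6$.

By Whitney's theorem, a hole of length five comes from a ring of five bonds, and a hole of length six comes from $K_{2,3}$. Each covers five qudits, so some bond leads from it to a sixth qudit. If this bond attaches to the ring, or to a degree-two vertex of $K_{2,3}$, we obtain a path of five bonds. If it attaches to a degree-three vertex of $K_{2,3}$, we obtain the square with two pendant bonds. QED.

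## VII. Discussion and open questions

We have found two obstructions to a general convolution theorem for heap-free terms. No bounded number of proper partial sums determines the spectrum on all graphs. On graphs containing an induced house or domino, no efficient procedure computes the moments unless FP = #P. For the open nearest-neighbor chain, the boundary lies exactly between four and five terms.

The second obstruction concerns exact computation, with the spectra given as input. It does not exclude approximations of modest precision, or solutions for special spectra.

Several questions remain.

1. Is $\mathrm{Conv}(\Gamma)$ intractable when $\Gamma$ is a hole? If so, Theorem 3 is optimal for all graphs. The first case is the ring of five terms.
2. How many partial sums are really needed? Theorem 1 gives a lower bound of order $\log\log M$, while the $M$ individual terms always suffice.
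3. Does an unbounded lower bound on the number of partial sums hold for graphs of bounded degree?
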